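# The Smoothed Augmented Lagrangian Method with a Nonvanishing Smoothing Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** In the smoothed augmented Lagrangian method of Izmailov and Solodov, the plus-function is smoothed in the subproblems but not in the multiplier update. The existing theory makes the smoothing parameter vanish faster than the distance to the solution set. We ask whether it has to vanish at all, and show that it does not. For convex smoothing functions and problem data with Lipschitzian derivatives, we prove local primal-dual convergence under second-order sufficiency, without constraint qualifications. The smoothing parameters must be small and nonincreasing, the penalty parameters must be large, and an explicit series in these parameters and the tolerances must have a small sum. An example shows that convergence of the series is necessary. With a constant smoothing parameter, the dual iterates need not converge to a Lagrange multiplier, but a computable correction of them converges to a multiplier with the largest possible support. If no multiplier is strictly complementary, we also find the exact order of the primal error of the exact method. If some multiplier is strictly complementary and the smoothing function vanishes on a half-line, both parameters can be kept constant, and the exact method converges R-linearly. Finally, for convex problems with nonempty bounded solution sets, the exact method with arbitrary constant parameters is asymptotically feasible, and under the Slater condition it solves an explicit regularization of the problem.

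**Keywords** Augmented Lagrangian · Smoothing · Second-order sufficient optimality condition · Nonunique Lagrange multipliers · Strict complementarity · Linear convergence

**Mathematics Subject Classification** 90C30 · 90C25 · 65K05

## 1 Introduction

This paper is concerned with the nonlinear program

$$\text{minimize } f(x)\ \text{ subject to }\ h(x)=0,\ g(x)\le 0, \tag{1}$$

with continuously differentiable $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$. Put $G=(h,g)$, and for $y=(\lambda,\mu)$ let $L(x,y)=f(x)+\langle y,G(x)\rangle$ be the Lagrangian.

The classical augmented Lagrangian contains the plus-function $t_+=\max\{0,t\}$, and so it is not twice differentiable even if the data are. Izmailov and Solodov [12] replaced $t_+$ by a smooth approximation $s_\theta(t)$, $\theta>0$, obtaining

$$L_{c,\theta}(x,y)=f(x)+\frac1{2c}\big(\|\lambda+ch(x)\|^2+\|s_\theta(\mu+cg(x))\|^2\big). \tag{2}$$

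Their method computes $x^{k+1}$ such that

$$\Big\|\frac{\partial L_{c_k,\theta_k}}{\partial x}(x^{k+1},y^k)\Big\|\le\tau_k, \tag{3}$$

and then applies the classical, unsmoothed update

$$\lambda^{k+1}=\lambda^k+c_kh(x^{k+1}),\qquad \mu^{k+1}=(\mu^k+c_kg(x^{k+1}))_+. \tag{4}$$

We call the method exact if all $\tau_k=0$. The two examples in [12], both due to Chen and Mangasarian [3], have the form $s_\theta(t)=\theta s(t/\theta)$ with

$$s(t)=\tfrac12\big(t+\sqrt{t^2+4}\big)\qquad\text{or}\qquad s(t)=\log(1+e^t). \tag{5}$$

We first recall what is known. Without smoothing, local linear convergence needs only the second-order sufficient optimality condition (SOSC), as shown in [7]. See [11] for data without second derivatives, and [9] for composite problems. In [12, Theorem 5.2], this is extended to (3), (4) by treating the smoothing as an error of size $O(\theta_k)$ in the subproblem. That approach requires $\theta_k=o(\Delta_k)$ and $\theta_k=O(c_k\Delta_k^2)$, where $\Delta_k$ is the distance to the primal-dual solution set. The second derivative of the penalty term then changes abruptly over an interval much shorter than the current error, which undoes much of the benefit of smoothing.

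There are also multiplier methods with a fixed twice differentiable penalty function, such as the exponential, modified barrier and cubic methods [2, 6, 13, 16, 19]. In those, the derivative of the penalty term is carried over to the next subproblem as its multiplier. The method (3), (4) is different, because its update does not match its subproblem.

This raises the question we study: *does the smoothing parameter in (3), (4) have to tend to zero, and what does the method compute if it does not?* We are not aware of earlier work on it.

The mismatch turns out to be useful. With $\psi_\theta=s_\theta s_\theta'$, the gradient in (3) is $\frac{\partial L}{\partial x}(x^{k+1},z^{k+1})$, where

$$z^{k+1}=(\lambda^{k+1},\nu^{k+1}),\qquad \nu^{k+1}=\psi_{\theta_k}(\mu^k+c_kg(x^{k+1})). \tag{6}$$

Thus the multiplier estimate is $z^k$, while $\mu^k$ is only a shift. The update (4) adjusts this shift until the smoothing error of the strongly active constraints has been cancelled. The remaining error comes from the other constraints. It is governed by the solution $b(c)$ of the scalar equation

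$$b=\psi_1(-cb). \tag{7}$$

Our main result, Theorem 4.1, gives local convergence under SOSC alone when the $\theta_k$ are small and nonincreasing, the $c_k$ are large, and, for the exact method, the sum

$$\sum_{k=0}^\infty c_k\theta_k^2\,b(c_k)^2 \tag{8}$$

is small. Theorem 4.3 exhibits one convex problem satisfying SOSC on which the dual iterates are unbounded whenever (8) diverges. For a constant $\theta$, the criterion reads as follows.

| Smoothing function | Order of $b(c)$ | Series that must converge |
|---|---|---|
| square root, in (5) | $c^{-3/4}$ | $\sum c_k^{-1/2}$ |
| logarithmic, in (5) | $(\log c)/c$ | $\sum(\log c_k)^2/c_k$ |
| zero on a half-line | $1/c$ | $\sum 1/c_k$ |

In particular, geometric growth of $c_k$ makes it unnecessary to decrease the smoothing parameter. For constant $\theta$, Theorem 4.2 adds that the limit of $z^k$ has the largest support among all multipliers. If no multiplier is strictly complementary, the primal error of the exact method is precisely of order $b(c_k)$. If some multiplier is strictly complementary and $s$ vanishes on a half-line, then $c_k$ can be constant too (Corollary 4.1). Unlike [12], we do not obtain superlinear primal-dual convergence, and Example 4.1 shows that it can fail.

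Several of our tools are borrowed. Lemma 2.2 is a form of the three-point inequality for Bregman distances, as used in [6]. The growth property in Lemma 2.3, and the use of minimizers over a ball to show that iterates exist, follow [7, 11]. The arguments for dual convergence go back to [15, 18]. The dependence of the error on the tail of $s$ has a counterpart for penalty and barrier trajectories [1]. The new step is the estimate in Proposition 3.2, in which an error of size $\theta$ in each subproblem costs only $c\theta^2b(c)^2$.

Section 2 collects auxiliary facts, and Section 3 analyzes one iteration. Section 4 contains the local results and the examples. Section 5 treats convex problems with arbitrary constant parameters.

As for notation, norms are Euclidean, $B(u,\varepsilon)$ is a closed ball, and scalar functions act on vectors componentwise. We write $u_I$ for the subvector indexed by $I$, and $\setminus I$ for $\{1,\dots,m\}\setminus I$. We set $Y=\mathbb R^l\times\mathbb R^m_+$. The components of dual vectors are denoted by $y=(\lambda,\mu)$ and $z=(\lambda,\nu)$, with matching accents.

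## 2 Preliminaries

Throughout, $s_\theta(t)=\theta s(t/\theta)$, where $s$ is convex and twice continuously differentiable, and

$$s(t)-t_+\to0\quad\text{as }|t|\to\infty .$$

This holds for both functions in (5). We say that $s$ has a *finite tail* if it vanishes on $(-\infty,-T]$ for some $T>0$. An example is the convolution of $t_+$ with a smooth even probability density of compact support. Put $\Gamma=s(0)$ and $\kappa=(s'(0))^2$.

**Lemma 2.1** *It holds that $\Gamma>0$ and $0<\kappa\le1$, and for every $\theta>0$:*

(a) *$0\le s_\theta(t)-t_+\le\Gamma\theta$ and $|\psi_\theta(t)-t_+|\le\Gamma\theta$ for all $t$.*

(b) *$\psi_\theta$ is nonnegative and nondecreasing, $\psi_\theta(0)>0$, and $\psi_\theta'\ge\kappa$ on $\mathbb R_+$.*

(c) *$u\,\psi_\theta(-u)\le\Gamma^2\theta^2/2$ for all $u\ge0$.*

(d) *For $t\ge0$, the value $s_\theta(t)$ is nondecreasing in $\theta$.*

*Proof* The convex functions $s(t)$ and $s(t)-t$ tend to zero at $-\infty$ and $+\infty$, respectively. Hence both are nonnegative and $0\le s'\le1$, which gives the first estimate in (a). If $s(0)=0$, then $s(t)=t_+$ for all $t$, contradicting smoothness. If $s'(0)=0$, then $s$ is constant on $(-\infty,0]$, so again $s(0)=0$.

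Since $\psi_\theta(t)=\theta\psi_1(t/\theta)$, it suffices to prove (a)–(c) for $\theta=1$. We have $0\le\psi_1\le s$. For $t\ge0$, convexity gives $\psi_1(t)\ge ts'(t)\ge s(t)-s(0)\ge t-\Gamma$, completing (a). Item (b) follows from $\psi_1'=(s')^2+ss''$, and (c) from $u\psi_1(-u)\le\int_{-u}^0\psi_1\le\Gamma^2/2$. Finally, the derivative in (d) is $s(v)-vs'(v)\ge0$, where $v=t/\theta$. □

We put $\psi_0(t)=t_+$, so that $\psi_\theta(t)$ is continuous in $(\theta,t)\in\mathbb R_+\times\mathbb R$.

Equation (7) has a unique solution $b(c)\in(0,\Gamma]$. The number $u=cb(c)$ solves $u=c\psi_1(-u)$, and hence is nondecreasing in $c$. Therefore,

$$b(c)\ge b(1)/c\quad\text{for }c\ge1,\qquad\qquad \psi_\theta(-c\theta b(c))=\theta b(c). \tag{9}$$

For the functions in (5), $\psi_1(-u)$ is asymptotic to $u^{-3}$ and $e^{-2u}$, respectively, as $u\to\infty$. This gives $b(c)\sim c^{-3/4}$ and $b(c)\sim(\log c)/(2c)$. For a finite tail, $b(c)\le T/c$. These are the entries of the table in Section 1.

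Given $c,\theta>0$, $y\in Y$ and $x\in\mathbb R^n$, we describe one iteration by

$$t=\mu+cg(x),\quad p=(-t)_+,\quad \nu=\psi_\theta(t),\quad y^+=(\lambda+ch(x),\,t_+),\quad z^+=(\lambda+ch(x),\,\nu).$$

Then

$$\frac{\partial L_{c,\theta}}{\partial x}(x,y)=\frac{\partial L}{\partial x}(x,z^+),\qquad cG(x)=y^+-y-(0,p),\qquad 0\le p_i\le c|g_i(x)|. \tag{10}$$

The analysis uses the following function of $y\in Y$ and $\hat z\in\mathbb R^l\times\mathbb R^m$:

$$V_\theta(y,\hat z)=\tfrac12\|y-\hat z\|^2+R_\theta(\mu),\qquad R_\theta(\mu)=\tfrac12\big(\|s_\theta(\mu)\|^2-\|\mu\|^2\big).$$

By Lemma 2.1, $R_\theta$ is nonnegative on $\mathbb R^m_+$, is nondecreasing in $\theta$, and tends to zero with $\theta$ uniformly on bounded sets. The gradient of $V_\theta(\cdot,\hat z)$ is $(\lambda,\psi_\theta(\mu))-\hat z$. Thus $V_\theta(\cdot,\hat z)$ is strongly convex on $Y$ with modulus $\kappa$.

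**Lemma 2.2** *For all $y\in Y$, $x$ and $\hat z$,*

$$\langle z^+-\hat z,\,y^+-y\rangle\ge V_\theta(y^+,\hat z)-V_\theta(y,\hat z)+\frac\kappa2\|y^+-y\|^2 .$$

*Proof* By strong convexity, the inequality holds with $(\lambda^+,\psi_\theta(\mu^+))$ in place of $z^+$. It remains to check that $(\nu_i-\psi_\theta(\mu_i^+))(\mu_i^+-\mu_i)\ge0$ for each $i$. If $t_i\ge0$, the first factor is zero. Otherwise $\mu_i^+=0$, and both factors are nonpositive. □

We now state the assumptions of the local analysis. Let $\bar x$ be a stationary point of (1), let $\mathcal M$ be its set of Lagrange multipliers, and fix $\bar y\in\mathcal M$. Let $A$ and $N$ index the active and the inactive inequality constraints at $\bar x$. Put $A_+=\{i\in A\mid\bar\mu_i>0\}$ and $A_0=A\setminus A_+$.

**Assumption A** The derivatives of $f$, $h$ and $g$ are Lipschitz-continuous near $\bar x$, and SOSC holds in the form used in [12, 14]:

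$$\langle H\xi,\xi\rangle>0\quad\text{for all }H\in\partial_x\frac{\partial L}{\partial x}(\bar x,\bar y)\text{ and all }\xi\in C\setminus\{0\}.$$

Here $\partial_x$ is the Clarke generalized Jacobian with respect to $x$, and

$$C=\{\xi\mid h'(\bar x)\xi=0,\ g_{A_+}'(\bar x)\xi=0,\ g'_{A_0}(\bar x)\xi\le0\}.$$

Define $r(x)=\|(h(x),\,g_{A_+}(x),\,(g_{A_0}(x))_+)\|$.

**Lemma 2.3** *Under Assumption A, there exist $\gamma,\rho>0$ such that for all $x$ near $\bar x$ and all $\hat z\in\mathcal M$ near $\bar y$,*

$$\Big\langle\frac{\partial L}{\partial x}(x,\hat z),x-\bar x\Big\rangle\ge\gamma\|x-\bar x\|^2-\rho\,r(x)^2, \tag{11}$$

$$L(x,\hat z)-f(\bar x)\ge\frac\gamma2\|x-\bar x\|^2-\rho\,r(x)^2. \tag{12}$$

*Proof* Let $\mathcal H$ be the generalized Jacobian in Assumption A. Define $r_0(\xi)$ like $r$, with the constraints replaced by their linearizations at $\bar x$. The function $r_0$ is positively homogeneous and vanishes exactly on $C$. By compactness of $\mathcal H$ and of the unit sphere, there are $\gamma,\rho_0>0$ with

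$$\langle H\xi,\xi\rangle+\rho_0r_0(\xi)^2\ge4\gamma\|\xi\|^2\quad\text{for all }H\in\mathcal H,\ \xi\in\mathbb R^n.$$

Put $\xi=x-\bar x$. Upper semicontinuity of the generalized Jacobian and the mean-value theorem [4, Propositions 2.6.2, 2.6.5] give $\frac{\partial L}{\partial x}(x,\bar y)=H\xi+o(\|\xi\|)$ for some $H\in\mathcal H$ depending on $x$. Replacing $\bar y$ by $\hat z\in\mathcal M$ adds the term $(G'(x)-G'(\bar x))^\top(\hat z-\bar y)=O(\|\xi\|\|\hat z-\bar y\|)$. So, locally,

$$\Big\langle\frac{\partial L}{\partial x}(x,\hat z),\xi\Big\rangle\ge2\gamma\|\xi\|^2-\rho_0r_0(\xi)^2.$$

Integrating along $[\bar x,x]$ yields $L(x,\hat z)-f(\bar x)\ge\gamma\|\xi\|^2-\rho_0r_0(\xi)^2/2$. Since $r_0(\xi)^2\le2r(x)^2+O(\|\xi\|^4)$, both claims follow with $\rho=2\rho_0$. □

We need a second partition of $A$, which does not depend on $\bar y$:

$$P=\{i\in A\mid \hat\nu_i>0\text{ for some }\hat z\in\mathcal M\},\qquad Z=A\setminus P.$$

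Since $\mathcal M$ is convex, multipliers with $\hat\nu_P>0$ exist arbitrarily close to $\bar y$. In particular, $Z=\emptyset$ if and only if some multiplier, not necessarily $\bar y$, is strictly complementary.

Put $a=\frac12\min_{i\in N}|g_i(\bar x)|$, and define

$$\beta(c,\theta)=\begin{cases}\theta\,b(c)&\text{if }Z\ne\emptyset,\\ \psi_\theta(-ac)&\text{if }Z=\emptyset.\end{cases}$$

If $N=\emptyset$, we read $\psi_\theta(-ac)$ as $0$. By (9), $\psi_\theta(-ac)\le\theta b(c)$ whenever $\Gamma\theta\le a$. So for small $\theta$, the computable number $\theta b(c)$ bounds $\beta(c,\theta)$ in both cases.

Finally, we use Hoffman's bound [10]: the distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the residual of the system.

## 3 One Iteration of the Smoothed Method

In this section Assumption A is in force, and $\xi=x-\bar x$. The first result will ensure that suitable iterates exist.

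**Proposition 3.1** *For any $\delta_0>0$ small enough, and any $c\ge16\rho$, $\theta>0$ and $y\in Y$, every global minimizer $x$ of $L_{c,\theta}(\cdot,y)$ over $B(\bar x,\delta_0)$ satisfies*

$$2\gamma c\|\xi\|^2+\|y^+-\bar y\|^2\le3\|y-\bar y\|^2+4R_\theta(\mu).$$

*Proof* We have $s_\theta(t)\ge t_+$ and $0\le s_\theta(\mu+cg(\bar x))\le s_\theta(\mu)$. Hence $L_{c,\theta}(x,y)\le L_{c,\theta}(\bar x,y)$ implies

$$c(f(x)-f(\bar x))+\tfrac12\|y^+\|^2\le\tfrac12\|y\|^2+R_\theta(\mu).$$

By (12) with $\hat z=\bar y$, and by (10),

$$c(f(x)-f(\bar x))\ge\frac\gamma2c\|\xi\|^2-\rho c\,r(x)^2-\langle\bar y,y^+-y\rangle+\langle\bar\mu,p\rangle .$$

Also by (10), $c\,r(x)\le\|y^+-y\|+\|p_{A_+}\|$. Take $\delta_0$ so small that $2\rho|g_i(x)|\le\bar\mu_i$ on $B(\bar x,\delta_0)$ for all $i\in A_+$. Then $2\rho p_i^2/c\le\bar\mu_ip_i$ for these $i$, and thus

$$\rho c\,r(x)^2\le\tfrac18\|y^+-y\|^2+\langle\bar\mu,p\rangle.$$

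Combining the three inequalities gives

$$\frac\gamma2c\|\xi\|^2+\tfrac12\|y^+-\bar y\|^2\le\tfrac12\|y-\bar y\|^2+R_\theta(\mu)+\tfrac18\|y^+-y\|^2.$$

The claim follows from $\|y^+-y\|^2\le2\|y^+-\bar y\|^2+2\|y-\bar y\|^2$. □

The next result applies to all nearby approximate stationary points, whether or not they are minimizers.

**Proposition 3.2** *There exists $K>0$ such that the following holds for any $\delta_0\in(0,1]$ small enough. Let $c\ge1/\delta_0$, $\theta\in(0,\delta_0]$, $y\in Y$ and $x\in B(\bar x,\delta_0)$. Suppose that $\|\frac{\partial L_{c,\theta}}{\partial x}(x,y)\|\le\tau$ and $y,y^+,z^+\in B(\bar y,\delta_0)$. Put $\beta=\beta(c,\theta)$ and $e=\tau+\beta$. Then:*

(i) *$\operatorname{dist}(z^+,\mathcal M)\le K(\|\xi\|+e)$.*

(ii) *For every $\hat z\in\mathcal M\cap B(\bar y,\delta_0)$,*

$$V_\theta(y^+,\hat z)+\frac\kappa4\|y^+-y\|^2+\frac\gamma4c\|\xi\|^2+\sum_{i\in P}(\hat\nu_i-\nu_i)p_i\le V_\theta(y,\hat z)+Kce^2. \tag{13}$$

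(iii) *$\|\xi\|\le K\big(e+(\|y^+-y\|+\|p_P\|)/c\big)$.*

(iv) *If $Z\neq\emptyset$, then $\beta\le K(\|\xi\|+\tau)$.*

*Proof* The constants in $O(\cdot)$ below depend only on the problem, $\bar y$ and $s$. Put $\iota=\psi_\theta(-ac)$. For small $\delta_0$ we have $\iota\le\beta$, and $t_i\le-ac$ for $i\in N$. Hence $\mu^+_N=0$ and $0\le\nu_i\le\iota$ for $i\in N$.

Let $\tilde z$ be $z^+$ with $\nu_N$ replaced by zero. Then $\tilde z\in B(\bar y,\delta_0)$ and

$$\frac{\partial L}{\partial x}(x,\tilde z)=O(\tau+\iota). \tag{14}$$

It follows that $\frac{\partial L}{\partial x}(\bar x,\tilde z)=O(\|\xi\|+\tau+\iota)$. The other linear conditions defining $\mathcal M$ hold at $\tilde z$, so Hoffman's bound gives

$$\operatorname{dist}(\tilde z,\mathcal M)=O(\|\xi\|+\tau+\iota),\qquad \nu_Z=O(\|\xi\|+\tau+\iota). \tag{15}$$

The second estimate holds because the $Z$-components of every multiplier vanish. This proves (i).

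Next we claim that

$$\nu_ip_i=O\big(ce(\|\xi\|+e)\big)\quad\text{for }i\in Z. \tag{16}$$

If $p_i\le c\beta$, this follows from (15). If $p_i>c\beta$, then $\nu_i=\psi_\theta(-p_i)\le\beta$ by (9), while $p_i=O(c\|\xi\|)$ by (10). So (16) holds in both cases.

Now fix $\hat z\in\mathcal M\cap B(\bar y,\delta_0)$, and write

$$\Big\langle\frac{\partial L}{\partial x}(x,\tilde z),\xi\Big\rangle=\Big\langle\frac{\partial L}{\partial x}(x,\hat z),\xi\Big\rangle+\langle\tilde z-\hat z,G'(x)\xi\rangle.$$

The $N$-components of $\tilde z-\hat z$ vanish, and the other components of $G'(x)\xi-G(x)$ are $O(\|\xi\|^2)$. So the last term equals $\langle\tilde z-\hat z,G(x)\rangle+O(\delta_0\|\xi\|^2)$. Since $y^+$ is close to $\bar y$, we have $\mu^+_{A_+}>0$. Hence $p_{A_+}=0$, and $r(x)\le\|y^+-y\|/c$ by (10). For small $\delta_0$, relations (11) and (14) now yield

$$\frac\gamma2\|\xi\|^2+\langle\tilde z-\hat z,G(x)\rangle\le\frac{\rho}{c^2}\|y^+-y\|^2+O(e\|\xi\|). \tag{17}$$

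Furthermore, by (10) and $\hat\nu_Z=0$,

$$c\langle\tilde z-\hat z,G(x)\rangle=\langle\tilde z-\hat z,y^+-y\rangle+\sum_{i\in P}(\hat\nu_i-\nu_i)p_i-\sum_{i\in Z}\nu_ip_i. \tag{18}$$

To prove (ii), note that $\langle\tilde z-\hat z,y^+-y\rangle\ge\langle z^+-\hat z,y^+-y\rangle$, since $\nu_N\ge0$ and $\mu_N^+-\mu_N\le0$. Multiply (17) by $c$, and apply (18), (16) and Lemma 2.2. For small $\delta_0$ we have $\rho/c\le\kappa/4$. The remaining term $O(ce(\|\xi\|+e))$ is at most $\gamma c\|\xi\|^2/4+O(ce^2)$. This gives (13).

To prove (iii), let $\hat z$ be the projection of $\tilde z$ onto $\mathcal M$, which lies in $B(\bar y,\delta_0)$. Put $\sigma=(\|y^+-y\|+\|p_P\|)/c$. From (15)–(18),

$$\|\xi\|^2=O\big((\|\xi\|+e)(\sigma+e)+\sigma^2\big),$$

and hence $\|\xi\|=O(\sigma+e)$.

To prove (iv), take $i\in Z$. By (15) and $\mu_i\ge0$, there is a constant $K_1$ with

$$\psi_\theta(-cK_1\|\xi\|)\le\nu_i\le K_1(\|\xi\|+\tau+\iota).$$

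Lemma 2.1(c) and (9) give $\iota=O(\theta^2/c)=O(\theta\beta)$, so $K_1\iota\le\beta/2$ for small $\delta_0$. If $K_1(\|\xi\|+\tau)<\beta/2$, then the right-hand side above is less than $\beta$. But the left-hand side is then at least $\psi_\theta(-c\beta)=\beta$, a contradiction. □

## 4 Local Convergence with Nonvanishing Smoothing

Subproblems of a nonconvex problem may have remote stationary points, so some localization of the steps is needed. We use a condition with a fixed radius:

$$\|(x^{k+1}-x^k,\ y^{k+1}-y^k)\|\le\delta. \tag{19}$$

**Theorem 4.1** *Let Assumption A hold. Then for any $\delta>0$ small enough, there exists $\eta>0$ with the following property. Let $\{c_k\}\subset[1/\eta,+\infty)$, let $\{\theta_k\}\subset(0,\eta]$ be nonincreasing with limit $\theta_*$, and let $\{\tau_k\}\subset\mathbb R_+$. Suppose that*

$$\sum_{k=0}^\infty c_ke_k^2\le\eta,\qquad\text{where } e_k=\tau_k+\beta(c_k,\theta_k). \tag{20}$$

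*Then for any starting point $(x^0,y^0)\in B((\bar x,\bar y),\eta)$ with $\mu^0\ge0$, there exists a sequence $\{(x^k,y^k)\}$ satisfying (3), (4) and (19) for all $k$. For any such sequence, $x^k\to\bar x$, with*

$$\|x^{k+1}-\bar x\|=O(e_k)+o(1/c_k). \tag{21}$$

*Moreover, $\{y^k\}$ converges to some $(\lambda^*,\mu^*)$, and the sequence $\{z^k\}$ in (6) converges to a Lagrange multiplier $z^*=(\lambda^*,\nu^*)\in\mathcal M$, with*

$$\nu_P^*=\psi_{\theta_*}(\mu_P^*),\qquad \nu^*_{\setminus P}=\mu^*_{\setminus P}=0. \tag{22}$$

*Proof* Fix $\delta_0$ and $K$ as in Propositions 3.1 and 3.2. Let $\delta\le\delta_0/2$ and $\varepsilon=\delta/5$. Choose $z^\circ\in\mathcal M\cap B(\bar y,\varepsilon/4)$ with $\nu_P^\circ>0$. Take $\eta\le\min\{\varepsilon,\gamma/4,1/(16\rho)\}$ so small that

- $\Gamma\sqrt m\,\eta\le\varepsilon$, and $\nu_i^\circ>2\Gamma\eta$ for all $i\in P$;
- $4R_\eta(\mu)\le\varepsilon^2$ for all $y\in Y\cap B(\bar y,\varepsilon)$;
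- $V_\eta(y,z^\circ)+K\eta\le\varepsilon^2/8$ for all $y\in Y\cap B(\bar y,\eta)$.

Let $\mathcal U$ be the set of $\hat z\in\mathcal M\cap B(\bar y,\delta_0)$ with $\hat\nu_i\ge2\Gamma\eta$ for all $i\in P$. It is a neighborhood of $z^\circ$ relative to $\mathcal M$. Denote by $p^{k+1}$ the vector $p$ of the step from $y^k$ to $y^{k+1}$.

We first show by induction that the process can always be continued, and that

$$x^k\in B(\bar x,\varepsilon),\qquad y^k\in B(\bar y,\varepsilon). \tag{23}$$

Suppose that (23) holds up to index $k$. By Proposition 3.1, a minimizer $x$ of $L_{c_k,\theta_k}(\cdot,y^k)$ over $B(\bar x,\delta_0)$ satisfies $\|x-\bar x\|\le\varepsilon$ and $\|y^+-\bar y\|\le2\varepsilon$. It is therefore an interior point of the ball, and it satisfies (3) and (19).

Now consider any step satisfying (3), (4) and (19). By (23) and Lemma 2.1(a), we have $x^{k+1}\in B(\bar x,\delta_0)$, and $y^{k+1}$ and $z^{k+1}$ lie within $2\varepsilon+\delta\le0.7\delta_0$ of $\bar y$. So Proposition 3.2 applies. If $p_i^{k+1}>0$, then $\nu_i^{k+1}\le\psi_{\theta_k}(0)\le\Gamma\eta$. Also, $V_{\theta_{k+1}}\le V_{\theta_k}$ and $\gamma c_k\ge4$. Hence, for all $\hat z\in\mathcal U$, inequality (13) gives

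$$V_{\theta_{k+1}}(y^{k+1},\hat z)+\frac\kappa4\|y^{k+1}-y^k\|^2+\|x^{k+1}-\bar x\|^2+\Gamma\eta\sum_{i\in P}p_i^{k+1}\le V_{\theta_k}(y^k,\hat z)+Kc_ke_k^2. \tag{24}$$

Summing (24) over the steps made so far, with $\hat z=z^\circ$, and using (20), we obtain

$$\tfrac12\|y^{k+1}-z^\circ\|^2+\|x^{k+1}-\bar x\|^2\le\varepsilon^2/8.$$

This proves (23) for $k+1$.

Summing (24) over all $k$ shows that $x^k\to\bar x$, $y^{k+1}-y^k\to0$ and $p_P^k\to0$. Thus (21) follows from Proposition 3.2(iii). Since $e_k\to0$, Proposition 3.2(i) gives $\operatorname{dist}(z^k,\mathcal M)\to0$. In particular, $\nu^k_{\setminus P}\to0$. Then $\mu^k_{\setminus P}\to0$ as well, because $\kappa\mu_i^k\le\nu_i^k$ by Lemma 2.1(b).

For $i\in P$, we have $\nu_i^{k+1}=\psi_{\theta_k}(\mu_i^{k+1}-p_i^{k+1})$. Consequently, along any subsequence on which $y^k$ tends to a point $y^*$, the vectors $z^k$ tend to the point $z^*$ determined by (22), and $z^*\in\mathcal M$.

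It remains to show that the bounded sequence $\{y^k\}$ has only one accumulation point. By (24) and (20), $V_{\theta_k}(y^k,\hat z)$ converges for each $\hat z\in\mathcal U$. In the difference $V_{\theta_k}(y^k,\hat z)-V_{\theta_k}(y^k,z^\circ)$ the terms $R_{\theta_k}$ cancel. Hence $\langle y^k,\hat z-z^\circ\rangle$ converges. The vectors $\hat z-z^\circ$, $\hat z\in\mathcal U$, span the subspace parallel to the affine hull of $\mathcal M$.

Let $y^*$ and $y^{**}$ be two accumulation points, with corresponding multipliers $z^*$ and $z^{**}$. Then $y^*-y^{**}$ is orthogonal to that subspace, and $z^*-z^{**}$ belongs to it. By (22) and Lemma 2.1(b),

$$0=\langle y^*-y^{**},z^*-z^{**}\rangle\ge\kappa\|y^*-y^{**}\|^2 .$$

Thus $y^*=y^{**}$. □

By Lemma 2.1(c), $c\,b(c)^2\le\Gamma^2/2$. So for the exact method, (20) holds for every choice of penalty parameters if $\sum\theta_k^2$ is small. The more interesting case is the opposite one, in which $\theta_k$ never changes.

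**Theorem 4.2** *In the setting of Theorem 4.1, let $\theta_k=\theta$ for all $k$. Then:*

(a) *$\nu_i^*\ge\psi_\theta(0)>0$ for all $i\in P$. Thus the support of $\nu^*$ is the largest possible for a multiplier, and $z^*$ is strictly complementary whenever some multiplier is.*

(b) *If no multiplier is strictly complementary and $\tau_k=o(b(c_k))$, then $\|x^{k+1}-\bar x\|/b(c_k)$ lies between two positive constants for all large $k$.*

(c) *If $c_ke_k^2\to0$ R-linearly, then $\{(x^k,y^k,z^k)\}$ converges R-linearly.*

*Proof* Item (a) follows from (22). In (b), the upper bound follows from (21) and (9), and the lower bound from Proposition 3.2(iv).

We prove (c), assuming throughout that $k$ is large. For $i\notin P$ we have $\nu_i^k<\psi_\theta(0)$, and hence $\mu_i^k=0$. Let $w^k$ be the vector with the components $\lambda^k$, $\psi_\theta(\mu_P^k)$, and zeros outside $P$. Then $w^k\to z^*$. Define the polyhedron

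$$\mathcal M_\theta=\{\hat z\in\mathcal M\mid\hat\nu_i\ge\psi_\theta(0)\ \text{for all }i\in P\},$$

which contains $z^*$. To each $\hat z\in\mathcal M_\theta$ there corresponds a unique $\hat y=(\hat\lambda,\hat\mu)\in Y$ with $\psi_\theta(\hat\mu_P)=\hat\nu_P$ and $\hat\mu_{\setminus P}=0$.

Restrict $V_\theta(\cdot,\hat z)$ to the face $\{y\in Y\mid\mu_{\setminus P}=0\}$. The gradient of the restriction is zero at $\hat y$, and it is $w^k-\hat z$ at $y^k$. So strong convexity gives

$$0\le V_\theta(y^k,\hat z)-V_\theta(\hat y,\hat z)\le\frac1{2\kappa}\|w^k-\hat z\|^2. \tag{25}$$

Let $D_k$ be the minimum of the middle expression over $\hat z\in\mathcal M_\theta\cap B(\bar y,\delta_0)$, and put

$$q_k=\|x^{k+1}-\bar x\|^2+\sum_{i\in P}\big(\psi_\theta(0)-\nu_i^{k+1}\big)p_i^{k+1}.$$

All terms of this sum are nonnegative. Applying (13) with a point $\hat z$ at which $D_k$ is attained, we get

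$$D_{k+1}+\frac\kappa4\|y^{k+1}-y^k\|^2+q_k\le D_k+Kc_ke_k^2. \tag{26}$$

For $i\in P$, the corresponding component of $w^{k+1}-z^{k+1}$ is $(\psi_\theta(0)-\nu_i^{k+1})_+$. It is $O(p_i^{k+1})$, since $p_P^k\to0$ and $\psi_\theta$ is locally Lipschitz-continuous. Its square is therefore $O(q_k)$. The components outside $P$ are bounded by Proposition 3.2(i). Hence

$$\|w^{k+1}-z^{k+1}\|^2=O(q_k+e_k^2). \tag{27}$$

Together with Proposition 3.2(i), this gives $\|\frac{\partial L}{\partial x}(\bar x,w^{k+1})\|^2=O(q_k+e_k^2)$. The other conditions defining $\mathcal M_\theta$ hold at $w^{k+1}$. By Hoffman's bound, $\operatorname{dist}(w^{k+1},\mathcal M_\theta)^2=O(q_k+e_k^2)$.

The projection of $w^{k+1}$ onto $\mathcal M_\theta$ tends to $z^*$, which is interior to $B(\bar y,\delta_0)$. So (25) yields $D_{k+1}\le K_2(q_k+e_k^2)$ for some $K_2>0$. Substituting this into (26), we obtain

$$(1+1/K_2)D_{k+1}\le D_k+(K+1)c_ke_k^2 .$$

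Thus $D_k\to0$ R-linearly. By (26), so do $q_k$ and $\|y^{k+1}-y^k\|$. Hence $\{x^k\}$, $\{y^k\}$ and $\{w^k\}$ converge R-linearly, and by (27), so does $\{z^k\}$. □

For the smoothing functions in the table of Section 1, the hypothesis of (c) holds for the exact method if $c_k$ grows geometrically. Under strict complementarity, growth may not be needed at all.

**Corollary 4.1** *Let Assumption A hold, and let some multiplier in $\mathcal M$ be strictly complementary. Suppose that $s$ has a finite tail, or that all inequality constraints are active at $\bar x$. Then for any small enough $\delta>0$, any small enough constant $\theta>0$, any large enough constant $c$, and any starting point close enough to $(\bar x,\bar y)$ with $\mu^0\ge0$, the exact method subject to (19) is well defined. The sequence $\{x^k\}$ converges to $\bar x$, and $\{z^k\}$ converges to a strictly complementary multiplier, both R-linearly.*

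*Proof* Here $Z=\emptyset$, and $\beta(c,\theta)=0$ if $N=\emptyset$ or $ac\ge T\theta$. Thus $e_k=0$, and Theorems 4.1 and 4.2 apply. □

The existence of a strictly complementary multiplier cannot be dropped from this corollary. Without it, Proposition 3.2(iv) keeps the exact iterates at a distance of at least $\theta b(c)/K$ from $\bar x$, for as long as they stay in the neighborhood specified there. On the other hand, $\bar y$ itself need not be strictly complementary. Standard primal-dual methods may converge to solutions that violate strict complementarity [5], whereas here the fixed smoothing steers the estimates away from them.

We next show that the series (8) is the right one.

**Theorem 4.3** *The convex problem*

$$\text{minimize } x_1^2+x_1x_2+\tfrac12x_2^2\ \text{ subject to }\ x_2\le0,\ \tfrac12x_1^2\le0 \tag{28}$$

*satisfies Assumption A at its solution $\bar x=0$, for every Lagrange multiplier. Apply the exact method to it, with any $c_k>0$, any bounded sequence of $\theta_k>0$, and any $\mu^0\ge0$. If the series (8) diverges, then $\mu_2^k\to+\infty$ and $\nu_2^k\to+\infty$.*

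*Proof* We have $\mathcal M=\{0\}\times\mathbb R_+$, and the Hessian of the Lagrangian is positive definite for every multiplier. The subproblems are strongly convex, so the iterates are uniquely defined. Write $x=x^{k+1}$, $\nu=\nu^{k+1}$ and $\beta_k=\theta_kb(c_k)$. Stationarity means that $(2+\nu_2)x_1+x_2=0$ and $x_1+x_2+\nu_1=0$. Hence

$$x_1=\frac{\nu_1}{1+\nu_2},\qquad x_2=-\frac{2+\nu_2}{1+\nu_2}\,\nu_1\ge-2\nu_1 .$$

Therefore $\nu_1=\psi_{\theta_k}(\mu_1^k+c_kx_2)\ge\psi_{\theta_k}(-2c_k\nu_1)$. If $2\nu_1<\beta_k$, then by (9) the right-hand side would be at least $\beta_k$, which is impossible. So $\nu_1\ge\beta_k/2$.

Since $\nu_2\le\mu_2^{k+1}+\Gamma\theta_k$, we conclude that

$$\mu_2^{k+1}-\mu_2^k=\frac{c_k}2x_1^2\ge\frac{c_k\beta_k^2}{8(1+\Gamma\theta_k+\mu_2^{k+1})^2}.$$

If the increasing sequence $\{\mu_2^k\}$ were bounded, summation would show that (8) converges. Hence $\mu_2^k\to+\infty$, and $\nu_2^k\ge\kappa\mu_2^k\to+\infty$. □

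The last example shows that the linear rate in Theorem 4.2(c) cannot be replaced by a superlinear one, however fast $c_k$ grows.

*Example 4.1* Minimize $-x$ over $x\in\mathbb R$, subject to the constraint $x\le0$ written twice. Assumption A holds at $\bar x=0$ with $\bar\mu=(0,1)$, because $C=\{0\}$. Also, $Z=N=\emptyset$.

Fix $\theta$ with $2\psi_\theta(0)<1$, and define $\alpha>0$ by $\psi_\theta(0)+\psi_\theta(\alpha)=1$. Let $\mu^k=(0,\alpha+d_k)$ with $d_k>0$. In the exact method, $u=c_kx^{k+1}$ solves

$$\psi_\theta(u)+\psi_\theta(\alpha+d_k+u)=1,$$

so that $-d_k<u<0$. Thus $\mu^{k+1}=(0,\alpha+d_{k+1})$, where $0<d_{k+1}<d_k$ and

$$\psi_\theta(\alpha+d_{k+1})-\psi_\theta(\alpha)=\psi_\theta(0)-\psi_\theta(d_{k+1}-d_k).$$

It follows that $d_k\to0$, and

$$\frac{d_{k+1}}{d_k}\to\frac{\psi_\theta'(0)}{\psi_\theta'(0)+\psi_\theta'(\alpha)}\in(0,1),$$

independently of $\{c_k\}$. If $s(t)=t$ for large $t$ and $\theta$ is small, then $\alpha=1-\psi_\theta(0)$. In that case the limit $(0,\alpha)$ of $\{\mu^k\}$ is not a Lagrange multiplier, while the limit $(\psi_\theta(0),\alpha)$ of $\{\nu^k\}$ is.

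## 5 Global Convergence with Constant Parameters

Now let $c>0$ and $\theta>0$ be constant and arbitrary. The method then turns out to be a multiplier method for the regularized problem

$$\text{minimize } f(x)+\frac1{2c}\|s_\theta(cg(x))\|^2\ \text{ subject to }\ h(x)=0,\ g(x)\le0. \tag{29}$$

The constraints are those of (1), and on the feasible set the added term lies between $0$ and $m\Gamma^2\theta^2/(2c)$. We call $(x,y)\in\mathbb R^n\times Y$ a *fixed point* if $\frac{\partial L_{c,\theta}}{\partial x}(x,y)=0$ and $y^+=y$. The following fact needs no convexity.

**Proposition 5.1** *A pair $(x,y)\in\mathbb R^n\times Y$ is a fixed point if and only if $x$ is a stationary point of (29) with the Lagrange multiplier $(\lambda,\zeta)$, where $\zeta_i=\psi_\theta(\mu_i)-\psi_\theta(0)$.*

*Proof* The map $\mu\mapsto\zeta$ is a bijection of $\mathbb R^m_+$ that preserves supports. The equality $y^+=y$ means that $x$ is feasible and $\mu_ig_i(x)=0$ for all $i$. In that case $\psi_\theta(\mu_i+cg_i(x))=\psi_\theta(cg_i(x))+\zeta_i$. So the gradient in (10) is the gradient of the Lagrangian of (29) at $(x,\lambda,\zeta)$. □

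**Theorem 5.1** *Let $f$ and the components of $g$ be convex, let $h$ be affine, and let the solution set of (1) be nonempty and bounded. Then for any constant $c,\theta>0$ and any $y^0\in Y$, the exact method is well defined, and any sequence it generates satisfies*

$$\sum_{k=1}^\infty\|(h(x^k),(g(x^k))_+)\|^2<\infty .$$

*If (29) has a stationary point, as it does under the Slater condition or when $g$ is affine, then $\{y^k\}$ converges, $\{x^k\}$ is bounded, and every accumulation point of $\{x^k\}$ solves (29). Otherwise, $\|y^k\|\to\infty$.*

*Proof* Let $\bar x$ solve (1). The function $L_{c,\theta}$ is jointly convex in $(x,y)$. Suppose that $L_{c,\theta}(\cdot,y)$ is bounded above on a ray issuing from $\bar x$. Then so is $f$. As $f$ has an affine minorant, $\|h\|$ and $g_+$ grow sublinearly on this ray. By convexity, $f$, $\|h\|$ and each $g_i$ are then nonincreasing on it, and the ray consists of solutions of (1). This is impossible, so $L_{c,\theta}(\cdot,y)$ attains its minimum.

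The gradient of $L_{c,\theta}$ at $(x^{k+1},y^k)$ is $(0,z^{k+1}/c)$. Put

$$\Lambda_k=cL_{c,\theta}(x^{k+1},y^k)-V_\theta(y^k,0).$$

Joint convexity and Lemma 2.2 with $\hat z=0$ give

$$\Lambda_{k+1}-\Lambda_k\ge\langle z^{k+1},y^{k+1}-y^k\rangle-V_\theta(y^{k+1},0)+V_\theta(y^k,0)\ge\frac\kappa2\|y^{k+1}-y^k\|^2.$$

Moreover, $\Lambda_k\le cL_{c,\theta}(\bar x,y^k)-V_\theta(y^k,0)\le cf(\bar x)$. Hence $\sum\|y^{k+1}-y^k\|^2<\infty$, and the first claim follows from (10).

Suppose that $\{y^k\}$ is bounded along a subsequence. Along it, $f(x^{k+1})\le L_{c,\theta}(\bar x,y^k)$ is bounded above, and so is the constraint violation. The convex function $\max\{f-f(\bar x),\|h\|,g_1,\dots,g_m\}$ has a nonempty bounded level set, so all its level sets are bounded [17, Corollary 8.7.1]. Thus $\{x^{k+1}\}$ is bounded along the subsequence. Since $y^{k+1}-y^k\to0$, every accumulation point of $\{(x^{k+1},y^k)\}$ is a fixed point. By Proposition 5.1, if (29) has no stationary point, then $\|y^k\|\to\infty$.

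Now let $(\hat x,\hat y)$ be a fixed point, and let $\hat z$ and $\hat p$ be its vectors $z^+$ and $p$. The points $x^{k+1}$ and $\hat x$ minimize $L(\cdot,z^{k+1})$ and $L(\cdot,\hat z)$, respectively. Therefore $\langle z^{k+1}-\hat z,G(x^{k+1})-G(\hat x)\rangle\le0$. By (10), this reads

$$\langle z^{k+1}-\hat z,y^{k+1}-y^k\rangle\le\sum_{i=1}^m(\nu_i^{k+1}-\hat\nu_i)(p_i^{k+1}-\hat p_i). \tag{30}$$

Each term on the right is nonpositive, because $\psi_\theta(t)$ is nondecreasing in $t$ and $(-t)_+$ is nonincreasing. By Lemma 2.2, $V_\theta(y^k,\hat z)$ is nonincreasing in $k$. Hence $\{y^k\}$ and $\{x^k\}$ are bounded. The accumulation points of $\{x^k\}$ are stationary in the convex problem (29), and so they solve it.

Finally, take $(\hat x,\hat y)$ to be an accumulation point of $\{(x^{k+1},y^k)\}$. The vector $\psi_\theta(\hat\mu)-\hat\nu$ is nonnegative and vanishes where $\hat\mu_i>0$. So $\hat y$ minimizes the strongly convex function $V_\theta(\cdot,\hat z)$ over $Y$. The monotone sequence $V_\theta(y^k,\hat z)$ tends to this minimum, and therefore $y^k\to\hat y$. □

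For a finite tail, the regularization is exact under strict complementarity.

**Corollary 5.1** *In the setting of Theorem 5.1, let $s$ vanish on $(-\infty,-T]$. Suppose that (1) has a solution $\hat x$ with a multiplier $\hat z$ such that, for every $i$,*

$$\hat\nu_i>\psi_\theta(0)\qquad\text{or}\qquad cg_i(\hat x)\le-T\theta .$$

*Then $\{(x^k,z^k)\}$ is bounded, and all its accumulation points are strictly complementary primal-dual solutions of (1).*

*Proof* Define $\hat\mu_i>0$ by $\psi_\theta(\hat\mu_i)=\hat\nu_i$ in the first case, and put $\hat\mu_i=0$ in the second. Then $(\hat x,\hat y)$ is a fixed point with $z^+=\hat z$. By Theorem 5.1, the iterates are bounded, and each accumulation point comes from a fixed point $(x^*,y^*)$. Let $z^*$ and $p^*$ be the vectors associated with it. Then $h(x^*)=0$, $cg(x^*)=-p^*$ and $\frac{\partial L}{\partial x}(x^*,z^*)=0$. Passing to the limit in (30) gives $(\nu_i^*-\hat\nu_i)(p_i^*-\hat p_i)=0$ for all $i$.

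In the first case, $\hat p_i=0$. If $p_i^*>0$, then $\nu_i^*\le\psi_\theta(0)<\hat\nu_i$, and the product is negative. So $g_i(x^*)=0$ and $\nu_i^*\ge\psi_\theta(0)>0$.

In the second case, $\hat\nu_i=0$ and $\hat p_i\ge T\theta$. If $\nu_i^*>0$, then $p_i^*<T\theta$, and the product is again negative. So $\nu_i^*=0$, which forces $p_i^*>0$, that is, $g_i(x^*)<0$. □

Every solvable linear program has a strictly complementary primal-dual solution [8]. Hence Corollary 5.1 applies to every linear program with a nonempty bounded solution set, for any $c>0$ and all sufficiently small $\theta>0$.

## 6 Conclusions

The smoothing parameter in the method (3), (4) need not tend to zero. For small nonincreasing smoothing parameters and large penalty parameters, local primal-dual convergence under SOSC is governed by the series (8): a small sum is sufficient, and a finite sum is necessary in general. With a constant smoothing parameter, the multiplier must be read from (6) rather than from (4), and it then has maximal support in the limit. We have not treated smoothing parameters that are allowed to increase. For nonconvex problems with both parameters constant, we have characterized the fixed points, but we have proved convergence only in the setting of Corollary 4.1.
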